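# A total variation bootstrap for the entire spectrum of regular Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe, up to a vanishing total variation error, the joint law of all nonzero eigenvalues of a real high-dimensional sample covariance matrix. The observations are Gaussian and $p/n$ stays away from $0$, $1$ and $\infty$. The population covariance matrix is well conditioned and its Marčenko–Pastur law is regular, which excludes cusps and critical or supercritical spikes. It need not be close to the identity. We unfold each cluster of eigenvalues by its quantile transform to the semicircle. The unfolded spectrum is then asymptotically distributed as that of independent Gaussian orthogonal ensembles, reweighted by an explicit function of linear spectral statistics, and it is mutually contiguous with the unweighted ensembles. This yields a bootstrap that estimates the law of the unfolded spectrum consistently in total variation. It uses only the sample eigenvalues and simulates only tridiagonal matrices. The main step identifies the conditional eigenvector overlaps, given the spectrum, with root mean square error $O(1/n)$.

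## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent observations from the $p$-dimensional distribution $\mathcal N(0,\Sigma)$. With $N=\min(n,p)$, write $\lambda_1<\dots<\lambda_N$ for the nonzero eigenvalues of

$$\widehat\Sigma=\frac1n\sum_{i=1}^nY_iY_i^\top .$$

When $p$ and $n$ are comparable, the law of these eigenvalues depends in a complicated way on the unknown spectrum of $\Sigma$. Efron's bootstrap does not reproduce even their limiting empirical distribution (El Karoui and Purdom, 2016).

Dette and Rohde (2024) obtain a valid bootstrap for linear spectral statistics by resampling from a subpopulation whose spectral distribution resembles that of $\Sigma$. They ask whether such a population can also represent the largest eigenvalue. Behind this lies a more general question. How much of the sample spectrum is determined by the spectral distribution of the population, and can all of it be bootstrapped at once?

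We answer this question for Gaussian data under the regularity assumptions of Section 2. After a deterministic change of variables, the eigenvalues differ in law from those of Gaussian orthogonal ensembles (GOE) only through linear spectral statistics (Theorem 4.2). Two regular populations with asymptotically equal spectral distributions and equal cluster sizes therefore have indistinguishable unfolded spectra (Corollary 4.3). Moreover, a simple resampling scheme, different from that of Dette and Rohde, estimates the law of the unfolded spectrum in total variation (Theorem 4.4). It requires no knowledge of the coordinate structure and no estimate of the population spectrum.

The obstacle is classical. The eigenvalue density of James (1960) contains an integral over the orthogonal group, which has no determinantal form for real data. Guionnet and Zeitouni (2002) found the term of order $n^2$ in its logarithm. An approximation in total variation needs this logarithm, at typical spectra and up to an additive constant, with error $o(1)$.

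Earlier results of this precision concern special situations. Onatski, Moreira and Hallin (2013) treat a subcritical rank-one perturbation of the identity. Shcherbina (2014), Bekerman, Figalli and Guionnet (2015) and Bekerman (2018) compare explicit log-gases with Gaussian ensembles by a change of variables, and we take that device from them. Figalli and Guionnet (2016) allow group integrals at small coupling. For general regular $\Sigma$, known limit theorems concern particular statistics, such as linear ones (Bai and Silverstein, 2004) or extreme eigenvalues (Lee and Schnelli, 2016; Knowles and Yin, 2017; Chen and Lyu, 2026). The same holds for the bootstrap results of Lopes, Blandino and Aue (2019), Dörnemann and Lopes (2025) and Ding, Hu and Xie (2026). These results allow non-Gaussian data, which our main theorems do not. We know of no earlier total variation description of the whole spectrum for general regular $\Sigma$.

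## 2. Preliminaries

We write $\|\cdot\|_{TV}$ for the total variation norm of a signed measure, $\sigma_1,\dots,\sigma_p$ for the eigenvalues of $\Sigma$, and $\mu^\Sigma$ for their empirical distribution. Put $c=p/n$ and

$$\psi(w)=-\frac1w+\frac1n\sum_{i=1}^p\frac{\sigma_i}{1+\sigma_iw}.$$

For $z\in\mathbb C^+$, the Marčenko–Pastur equation $\psi(m)=z$ has a unique solution $m(z)\in\mathbb C^+$. It is the Stieltjes transform of $(1-c)_+\delta_0+\nu$. The measure $\nu$ has mass $N/n$ and density $\pi^{-1}\operatorname{Im}m(x)$, and is supported on finitely many intervals $I_1<\dots<I_R$ (Silverstein and Choi, 1995). All these objects depend on $n$. The empirical counterpart of $m$ is

$$\widehat m(z)=\frac1n\sum_{a=1}^N\frac1{\lambda_a-z}-\frac{(1-c)_+}{z}.$$

*Model assumptions.* Fix $\tau\in(0,1)$.

- **(A1)** The vectors $Y_1,\dots,Y_n$ are independent with law $\mathcal N(0,\Sigma)$.
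- **(A2)** The numbers $c,\sigma_1,\dots,\sigma_p$ lie in $[\tau,1/\tau]$, and $|c-1|\ge\tau$.
- **(A3)** The endpoints of $I_1,\dots,I_R$ are at least $\tau$ apart. If $x\in\operatorname{supp}\nu$ has distance $e(x)$ from the nearest endpoint, then
$$\tau\sqrt{e(x)}\le\operatorname{Im}m(x)\le\tau^{-1}\sqrt{e(x)},\qquad \min_i|1+\sigma_im(x)|\ge\tau .$$

Let $\mathcal R_n(\tau)$ be the class of all $\Sigma$ satisfying (A2) and (A3). Assumption (A3) is the usual regularity of all edges and bulk components (Knowles and Yin, 2017, Definition 2.7), with the square root behavior made explicit. Their Examples 2.8 and 2.9 give atomic and continuous population spectra of this kind. Finitely many spikes are allowed if they stay uniformly subcritical. The eigenvectors of $\Sigma$ are arbitrary.

The numbers $N_r=n\nu(I_r)$ are integers (Knowles and Yin, 2017, Lemma A.1). We split $\{1,\dots,N\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_R$ of these sizes.

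## 3. Unfolding and the whole-spectrum bootstrap

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Let $T_r:I_r\to[-2,2]$ be the increasing map that carries the normalized restriction of $\nu$ to $\mathrm{sc}$, and put $q_r=T_r^{-1}$. By Lemma A.1, $T_r$ continues analytically to a neighborhood of $I_r$. Beyond that neighborhood, extend it to any increasing bijection of $\mathbb R$. The *unfolded spectrum* is

$$X_a=T_r(\lambda_a),\qquad a\in\mathcal B_r,\quad r=1,\dots,R,$$

and $P_\Sigma$ denotes its law. If $a$ is the $i$th index of $\mathcal B_r$, let $t_a$ be the $(i-\frac12)/N_r$-quantile of $\mathrm{sc}$, and put $\gamma_a=q_r(t_a)$. The vector $X$ is the root whose law we estimate. Like $(\lambda_a-\gamma_a)_a$, it compares the sample spectrum with its deterministic approximation.

Under the reference law $Q$, the blocks are independent ordered GOE spectra, with densities proportional to

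$$\prod_{a<b\in\mathcal B_r}|x_a-x_b|\,\exp\Big(-\frac{N_r}4\sum_{a\in\mathcal B_r}x_a^2\Big).$$

Thus $Q$ depends on $\Sigma$ only through the block sizes. Define Chebyshev polynomials by $C_j(w+w^{-1})=w^j+w^{-j}$, and set

$$\xi_{rj}(x)=\sum_{a\in\mathcal B_r}C_j(x_a)-N_r\int C_j\,d\mathrm{sc},\qquad \xi^{(k)}=(\xi_{rj})_{r\le R,\,1\le j\le k}.$$

Under $Q$, these statistics converge to independent normal variables with means $\mathbf 1\{j\text{ even}\}$ and variances $2j$ (Johansson, 1998). Let $\Gamma_k$ be the limit law of $\xi^{(k)}$.

Under $P_\Sigma$, the statistic $\xi_{rj}$ is, with high probability, a centered linear spectral statistic of $\widehat\Sigma$. Its test function $f_{rj}$ equals $C_j\circ T_r$ near $I_r$ and vanishes near the other intervals. With $h=m''/(2m')-m'/m$, the Bai–Silverstein mean and covariance are

$$\mu_{rj}=-\frac1{2\pi i}\oint f_{rj}\,h\,dz,\qquad V_{rj,sl}=-\frac1{2\pi^2}\oint\!\!\oint\frac{f_{rj}(z_1)f_{sl}(z_2)\,m'(z_1)m'(z_2)}{(m(z_1)-m(z_2))^2}\,dz_1dz_2. \tag{3.1}$$

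The contour around $I_r$ is $z=q_r(w+w^{-1})$, where $w$ runs counterclockwise through a circle of radius slightly larger than one. Different radii are used for $z_1$ and $z_2$. On this contour, $f_{rj}=w^j+w^{-j}$. Restricting (3.1) to $j,l\le k$, define

$$\Lambda_k=\frac{d\mathcal N(\mu,V)}{d\Gamma_k}.$$

**Algorithm 3.1 (Whole-spectrum bootstrap).** Choose $k\ge1$ and $M\ge2$, and put $\ell=\lceil\log^2n\rceil$.

1. Split the sample eigenvalues into blocks at all gaps longer than $n^{-1/4}$.
2. In each block, fit a polynomial $\widehat q_r$ of degree $\ell$ to the points $(t_a,\lambda_a)$ by least squares.
3. Evaluate (3.1) with $\widehat q_r,\widehat m$ in place of $q_r,m$, using the radii $1+1/\ell$ and $1+2/\ell$. Symmetrize the resulting covariance matrix and form $\widehat\Lambda_k$. Set $\widehat\Lambda_k=1$ if it is undefined.
4. Draw independent GOE spectra $x$ with the block sizes of step 1. Accept them with probability $\min\{1,\widehat\Lambda_k(\xi^{(k)}(x))/M\}$, and repeat until acceptance.
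5. Output the accepted vector $X^*$ and the eigenvalues $\lambda_a^*=\widehat q_r(X_a^*)$.

We denote the conditional law of $X^*$ given the data by $P^*$. In the tridiagonal model of Dumitriu and Edelman (2002), a proposal needs $O(N)$ random numbers. Only accepted proposals have to be diagonalized, which takes $O(N^2)$ operations by standard routines.

## 4. Probabilistic properties of the spectrum and of the bootstrap

Throughout, the constants $C$ in the statements depend only on $\tau$.

### 4.1. Conditional eigenvector overlaps

Let $u_a$ be a unit eigenvector for $\lambda_a$, and put

$$D_a=\mathbb E\big[u_a^\top\Sigma^{-1}u_a\,\big|\,\lambda\big],\qquad d(x)=-2\operatorname{Re}m(x)-\frac{1-c}x\quad(x\in\operatorname{supp}\nu).$$

We continue $d$ analytically to a neighborhood of the support (Lemma A.1) and set it to zero elsewhere. Ledoit and Péché (2011) identified $d$ as the limit of averages of these overlaps.

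**Theorem 4.1 (Overlaps).** *Under (A1)–(A3),*

$$\frac1N\sum_{a=1}^N\mathbb E\big(D_a-d(\lambda_a)\big)^2\le\frac C{n^2}.$$

The vector $-\frac n2(D_a)_a$ is the gradient of the logarithm of James's integral. The theorem also has a direct statistical meaning. For $p<n$ and known population spectrum, the numbers $1/D_a$ are the eigenvalues of the best orthogonally equivariant estimator of $\Sigma$ under Stein's loss.

The proof rests on an exact identity. Every divided difference of the data $(\lambda_a,D_a)$ is the conditional mean of a cyclic product of overlaps. Such cyclic products are familiar from work on eigenstate thermalization (Foini and Kurchan, 2019). We combine the identity with the fact that $\Sigma^{-1}$, compressed to the eigenvectors of a short spectral window, is almost scalar. This forces $D_a$ to be a very smooth function of $\lambda_a$.

### 4.2. The joint law of all eigenvalues

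**Theorem 4.2 (Total variation approximation).** *Assume (A1)–(A3) and fix $k\ge1$, $M\ge2$. For all sufficiently large $n$, the matrix $V$ is positive definite throughout $\mathcal R_n(\tau)$, and*

$$\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal R_n(\tau)}\big\|P_\Sigma-\big(\Lambda_k(\xi^{(k)})\wedge M\big)\,Q\big\|_{TV}\le C\Big(\frac1{\sqrt k}+\frac1{\log M}\Big).$$

*Moreover, $P_{\Sigma_n}$ and $Q$ are mutually contiguous for every sequence $\Sigma_n\in\mathcal R_n(\tau)$.*

By contiguity, every property that GOE spectra have with probability tending to one passes to the unfolded Wishart spectrum. An example is the sharp law of large numbers for the maximal deviation of bulk eigenvalues from their quantiles (Bourgade, Lopatto and Zeitouni, 2025).

The proof has two steps. First, Theorem 4.1 bounds the suitably normalized Fisher information of $P_\Sigma$ relative to $Q$. Comparing eigenvalue laws through such Dirichlet forms goes back to Erdős, Schlein and Yau (2011). Second, because the bound does not grow with $n$, the square root of the likelihood ratio is close to a polynomial in finitely many traces. The central limit theorem for these traces then identifies it.

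**Corollary 4.3 (Representative populations).** *Assume (A1). Let $\Sigma_n,\Sigma_n'\in\mathcal R_n(\tau)$ have the same dimension and the same block sizes. If the bounded Lipschitz distance between $\mu^{\Sigma_n}$ and $\mu^{\Sigma_n'}$ tends to zero, then $\|P_{\Sigma_n}-P_{\Sigma_n'}\|_{TV}\to0$.*

The condition on block sizes is automatic when the supports are connected. The last hypothesis is the spectral similarity required in the first part of the Representative Subpopulation Condition of Dette and Rohde (2024).

### 4.3. Bootstrap consistency

**Theorem 4.4 (Bootstrap).** *Assume (A1)–(A3).*

*(a) For fixed $k\ge1$ and $M\ge2$,*

$$\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal R_n(\tau)}\mathbb E\|P^*-P_\Sigma\|_{TV}\le C\Big(\frac1{\sqrt k}+\frac1{\log M}\Big).$$

*The supremum tends to zero if $k=M=k_n\to\infty$ sufficiently slowly. The sequence $k_n$ can be chosen independently of $\tau$.*

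*(b) For every $\varepsilon>0$, with probability tending to one uniformly over $\mathcal R_n(\tau)$, step 1 recovers the blocks $\mathcal B_r$ and*

$$\max_r\ \sup_{|x|\le2+n^{-1/3}}\big|\widehat q_r'(x)/q_r'(x)-1\big|\le n^{-1+\varepsilon}.$$

To return to the original scale, let $\lambda'$ be an independent copy of $\lambda$, and put $\widehat\gamma_a=\widehat q_r(t_a)$. With $k=M=k_n$, couple $X^*$ with the unfolding of $\lambda'$ by part (a). Part (b) shows that, with probability tending to one,

$$\big|(\lambda_a^*-\widehat\gamma_a)-(\lambda_a'-\gamma_a)\big|\le n^{-1+\varepsilon}\,|\lambda_a'-\gamma_a|\qquad\text{for all }a\le N. \tag{4.1}$$

## 5. An application to simultaneous inference

Consistency in total variation removes the need for a separate limit theorem for each statistic.

**Corollary 5.1.** *Assume (A1)–(A3), and take $k=M=k_n$ as in Theorem 4.4. Let $H_n$ be any real measurable functions of the unfolded spectrum. For $\alpha\in(0,1)$, let $z_n^*$ be the $(1-\alpha)$-quantile of $H_n(X^*)$ under $P^*$. Then*

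$$\liminf_{n\to\infty}\mathbb P\big(H_n(X)\le z_n^*\big)\ge1-\alpha .$$

*If $H_n(X)$ has no atoms, the probability converges to $1-\alpha$.*

*Proof.* If $\|P^*-P_\Sigma\|_{TV}\le\varepsilon$, then $z_n^*$ lies between the $(1-\alpha-\varepsilon)$- and $(1-\alpha+\varepsilon)$-quantiles of $H_n(X)$. ∎

For instance, $H_n(X)=\max_a\omega_a|X_a-t_a|$, with arbitrary deterministic weights $\omega_a$, gives a Kolmogorov-type test of a hypothesized regular Marčenko–Pastur law. The extreme eigenvalues, the gaps and the linear statistics of $X$ may also be combined into a single test.

## 6. Conclusion

For Gaussian data and regular populations, the population enters the unfolded spectrum only through the cluster sizes and the Bai–Silverstein mean and covariance. These can be estimated from the sample eigenvalues, so the entire spectrum can be bootstrapped. Two groups of questions are not settled here.

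(i) We exclude outliers, critical spikes, cusps and the case $p/n\to1$. We make no total variation claim for non-Gaussian data.

(ii) The last step of the proof uses compactness. It gives the dependence of the error on $k$ and $M$, but no rate in $n$ and no explicit rule for choosing $k_n$.

## Appendix A. Preliminaries and further notation

Constants $C,c_1>0$ depend only on $\tau$ and may change between lines. The notation $\asymp$ refers to such constants, and $n$ is large. An event is *negligible* if its probability is $O(n^{-t})$ for every $t$, uniformly over $\mathcal R_n(\tau)$. We write $A=\Sigma^{-1}$ and $A_{ab}=u_a^\top Au_b$.

### A.1. Results used from the literature

*Rigidity* (Knowles and Yin, 2017, Theorem 3.12). If $a$ is the $i$th index of $\mathcal B_r$, put $\hat a=\min(i,N_r+1-i)$. Under (A1)–(A3), for each $\varepsilon>0$ the event

$$\Omega_\varepsilon=\big\{|\lambda_a-\gamma_a|\le n^{-2/3+\varepsilon}\hat a^{-1/3}\ \text{ for all }a\big\}$$

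has negligible complement. We set $\Omega=\Omega_{1/10}$. On $\Omega$ we have $\max_a|\lambda_a-\gamma_a|\le n^{-1/2}$ and $\sum_a|\lambda_a-\gamma_a|\le Cn^{1/10}$.

*Central limit theorem* (Bai and Silverstein, 2004, Theorem 1.1). Assume (A1) and (A2), and suppose that $c$ and $\mu^\Sigma$ converge. For finitely many fixed polynomials $f$, the variables $\sum_af(\lambda_a)-n\int f\,d\nu$ are jointly asymptotically normal. Their limiting means and covariances are given by the integrals in (3.1), formed with the limit of $m$ and with contours enclosing the support.

We also use the Gaussian Poincaré and logarithmic Sobolev inequalities. Write $(Y_1,\dots,Y_n)=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. If $f$ is supported in a fixed compact set, then

$$Z\mapsto f(\widehat\Sigma)\ \text{ is }\ Cn^{-1/2}\|f\|_{\rm Lip}\text{-Lipschitz in the Frobenius norm.} \tag{A.1}$$

To see this, apply the Lipschitz function $t\mapsto f(t^2)$ to the symmetric dilation of $n^{-1/2}\Sigma^{1/2}Z$.

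### A.2. The Marčenko–Pastur law near its support

**Lemma A.1.** *There is $c_0=c_0(\tau)>0$ such that the following holds on the complex $c_0$-neighborhood $\mathcal U_r$ of $I_r=[a_r,b_r]$. These neighborhoods are disjoint and stay away from zero.*

*(i) One has $m=h_1+h_2\sqrt{(z-a_r)(z-b_r)}$, where $h_1,h_2,1/h_2$ are analytic, bounded by $C$, and real on the real line. The second branch $\tilde m=2h_1-m$ also solves $\psi(\tilde m)=z$, and*

$$d=-m-\tilde m-(1-c)/z .$$

*The quantities $|m|$, $|m'|$ and $|1+\sigma_im|$ are at least $c_1$. At each endpoint, $\psi'(m)=0$ and $|\psi''(m)|\asymp1$.*

*(ii) The map $T_r$ is conformal, with $|T_r'|\asymp1$.*

*Proof.* By (A2), $x\asymp1$ on the support. Put $v_i=\sigma_im/(1+\sigma_im)$. Taking imaginary parts in $\psi(m)=x$ and in $m\psi(m)=mx$ gives

$$\frac1n\sum_i|v_i|^2=1,\qquad x|m|^2=\frac1n\sum_i\frac{|v_i|^2}{\sigma_i}.$$

Hence $|m|\asymp1$. By (A3), $\psi$ is analytic and bounded on a neighborhood of fixed size of $m(\operatorname{supp}\nu)$. Furthermore,

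$$\operatorname{Re}\big(m^2\psi'(m)\big)=\frac2n\sum_i(\operatorname{Im}v_i)^2\ge c_1(\operatorname{Im}m)^2 .$$

Away from the endpoints, the inverse function theorem therefore continues $m$ and its conjugate across the support. At an endpoint, the two-sided bound on $\operatorname{Im}m$ forces $\psi'=0$ and $|\psi''|\asymp1$. There $m$ is an invertible analytic function of the square root of the displacement from the endpoint. This proves (i).

It follows that $\nu([x,b_r])$ equals $(b_r-x)^{3/2}$ times a nonvanishing analytic function near $b_r$. Its power $2/3$ is thus a local coordinate. The same holds at $a_r$ and for the semicircle law, which proves (ii). ∎

### A.3. Means of smooth statistics

Let $\mathcal J$ be the real $c_0/2$-neighborhood of $\operatorname{supp}\nu$.

**Lemma A.2.** *There is an absolute constant $K$ such that every smooth $f$ supported in $\mathcal J$ satisfies*

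$$\mathbb E\Big|\sum_af(\lambda_a)-n\int f\,d\nu\Big|^2\le C\|f\|_{C^K}^2, \tag{A.2}$$

$$\Big|\mathbb E\sum_af(\lambda_a)\big(D_a-d(\lambda_a)\big)\Big|\le C\int|f|\,d\nu+Cn^{-1/2}\|f\|_{C^K}. \tag{A.3}$$

*Proof.* We use the standard Gaussian resolvent expansion, as in Schultz (2005). Take $\Sigma$ diagonal, and put $G=(\widehat\Sigma-z)^{-1}$, $g_i=\mathbb EG_{ii}$ and $\bar m=\mathbb E\widehat m$. For $z$ in slightly smaller neighborhoods than the $\mathcal U_r$, let $O_*(b)$ denote a term bounded by $Cb|\operatorname{Im}z|^{-K'}$ with an absolute constant $K'$.

The expansions (A.5) and (A.6) below are trivial for $|\operatorname{Im}z|\le n^{-1/10}$ once $K'$ is large, so assume the opposite. Rigidity gives $|\bar m-m|\le Cn^{-9/10}|\operatorname{Im}z|^{-2}$. In particular, $|1+\sigma_i\bar m|\ge c_1$.

Gaussian integration by parts in $\mathbb E(\widehat\Sigma G)_{ii}$ yields

$$1+zg_i=-z\sigma_i\,\mathbb E[G_{ii}\widehat m]-\frac{\sigma_i}n(zg_i)'. \tag{A.4}$$

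The Poincaré inequality gives $\operatorname{Var}G_{ii}=O_*(n^{-1})$ and $\operatorname{Var}\widehat m=O_*(n^{-2})$. Hence $zg_i=-(1+\sigma_im)^{-1}+O_*(n^{-9/10})$. Differentiating this by Cauchy's formula and substituting in (A.4), we obtain

$$zg_i=-\frac1{1+\sigma_i\bar m}-\frac{\sigma_i^2m'}{n(1+\sigma_im)^3}+O_*(n^{-3/2}).$$

Now $n^{-1}\sum_izg_i=z\bar m+1-c$. With $\Theta=n^{-1}\sum_i\sigma_i^2(1+\sigma_im)^{-3}$, summation therefore gives

$$\bar m\,(z-\psi(\bar m))=-m'\Theta/n+O_*(n^{-3/2}).$$

Differentiating $m^2/m'=m^2\psi'(m)$ shows that $h=(m')^2\Theta/m$. A Taylor expansion of $\psi$ at $m$ now yields

$$\bar m=m+h/n+O_*(n^{-3/2}). \tag{A.5}$$

By the Helffer–Sjöstrand formula, the jump across $\mathbb R$ of an analytic $O_*(b)$ term, tested against $f$, is at most $Cb\|f\|_{C^{K'+1}}$. Together with the Poincaré inequality, this proves (A.2).

Next divide (A.4) by $z\sigma_i$, sum over $i$, and insert (A.5). The result is

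$$\mathbb E\operatorname{tr}(AG)-n\,d\,\bar m=-\frac{\operatorname{tr}A}z+n\,m\tilde m+\beta+O_*(n^{-1/2}), \tag{A.6}$$

where $\beta=-h(m-\tilde m)-m'-m/z$. The jump of the left side, tested against $f$, is the expectation in (A.3). The first two terms on the right are analytic on $\mathcal U_r$ and have no jump.

At an endpoint $e$, write $z=e+\zeta^2$ and $m=m(e)+b_1\zeta+\cdots$. Then

$$h=-\frac1{4\zeta^2}+O(|\zeta|^{-1}),\qquad m-\tilde m=2b_1\zeta+O(|\zeta|^3),\qquad m'=\frac{b_1}{2\zeta}+O(1).$$

The poles in $\beta$ cancel, so $\beta$ is analytic in $\zeta$ and its jump is $O(|\zeta|)$. By (A3), the jump of $\beta$ is bounded on the whole support by $C$ times the density of $\nu$. This proves (A.3). ∎

## Appendix B. Proof of Theorem 4.1

Give the eigenvectors independent random signs. When the labels are also randomized, the singular value decomposition shows that $(\lambda_a,u_a)_{a\le N}$ has density

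$$Z_N^{-1}(\det A)^{n/2}\prod_a\lambda_a^{(|n-p|-1)/2}\prod_{a<b}|\lambda_a-\lambda_b|\ \exp\Big(-\frac n2\sum_a\lambda_aA_{aa}\Big). \tag{B.1}$$

The reference measure is Lebesgue measure times the uniform law on orthonormal $N$-frames in $\mathbb R^p$. The constant $Z_N$ does not depend on $A$.

### B.1. An exponential bound for a single overlap

**Lemma B.1.** *There is $\theta_0=\theta_0(\tau)>0$ such that, for $|\theta|\le\theta_0$,*

$$\mathbb E\Big[\mathbf 1_\Omega\sum_a\exp\Big(\frac{n\theta}2\big(A_{aa}-d(\lambda_a)\big)\Big)\Big]\le\exp\big(Cn\theta^2+n^{2/3}\big).$$

*Proof. Step 1: a variational problem.* For $x>0$, put

$$\Phi_x(t,s)=\log s+t-\frac1n\sum_i\log(x+t\sigma_i+s\sigma_i^2),\qquad \Phi^*(x)=\max_s\min_t\Phi_x(t,s),$$

on the domain where all arguments of the logarithms are positive. The function is strictly convex in $t$ and tends to $+\infty$ at both ends of its $t$-interval. The minimum tends to $-\infty$ as $s\to0$ and as $s\to\infty$, as one sees by taking $t=-s\min_i\sigma_i$. Hence $\Phi^*(x)$ is the largest critical value of $\Phi_x$.

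Factor $x+t\sigma+s\sigma^2=x(1+w_1\sigma)(1+w_2\sigma)$. Then

$$\Phi_x=(1-c)\log x+S_x(w_1)+S_x(w_2),\qquad S_x(w)=\log|w|+x\operatorname{Re}w-\frac1n\sum_i\log|1+\sigma_iw| .$$

The positivity constraints say that $w_1,w_2$ are either complex conjugate, or real and not separated by a pole of $\psi$. Critical points correspond to such pairs of roots of $\psi(w)=x$, counted with multiplicity.

If $\Sigma$ has $j$ distinct eigenvalues, this equation has $j+1$ roots. Each of the $j-1$ intervals between consecutive poles $-1/\sigma_i$ contains an odd number of them. Each of the other three intervals cut out by the poles contains an even number. Thus only two roots remain to be placed.

In the interior of the support, these are $m$ and its conjugate $\tilde m$, and they form the only admissible pair. Just outside the support, $m$ and $\tilde m$ are real and lie in one interval. The only other possible pairs involve a third root $w_3$ in that interval.

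If $w_3$ exists, then $m$ is the middle root, because $\psi'(m)>0$. Since $S_x'=x-\psi$ on the real line, the value $S_x(m)$ exceeds the value at either neighboring root by the integral of $|x-\psi|$ between them. For $\tilde m$ this integral tends to zero as $x$ approaches the endpoint. For $w_3$ it stays above $c_1$, because $|\psi''|\asymp1$ near the double root.

Consequently, on a neighborhood of fixed size of the support,

$$\Phi^*(x)=(1-c)\log x+S_x(m)+S_x(\tilde m),\qquad (\Phi^*)'=-d. \tag{B.2}$$

Put $U(x)=\int\log|x-y|\,\nu(dy)$. Then $S_x(m(x))=-1-U(x)-(1-c)_+\log x$. Indeed, both sides are real parts of analytic functions on $\mathbb C^+$ with derivative $m$, and their difference vanishes at infinity. Hence

$$2+|1-c|\log x+2U(x)=-\Phi^*(x),\qquad x\in\operatorname{supp}\nu. \tag{B.3}$$

*Step 2: integrating out the other eigenpairs.* Fix one eigenpair $(x,v)$ in (B.1). On $\Omega$, the point $x$ is within $n^{-1/2}$ of the support. The product of its distances to the other eigenvalues is at most $\exp(nU(x)+Cn^{1/2}\log n)$. This follows from $|x-\lambda_b|\le|x-\gamma_b|+n^{-1/2}$ and the boundedness of the density of $\nu$.

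Replace that product by this bound. The integral over the other eigenpairs is then a Wishart normalizing integral on $v^\perp$ with $n-1$ observations. The compression of $A$ to $v^\perp$ has determinant $(v^\top\Sigma v)\det A$, so the integral equals

$$Z_{N-1}\big((v^\top\Sigma v)\det A\big)^{-(n-1)/2}.$$

The Laguerre–Selberg integral and Stirling's formula give

$$\frac{Z_{N-1}}{Z_N}=\frac{(n/2)^{(n+p-1)/2}\,\Gamma(3/2)}{\Gamma(1+N/2)\,\Gamma(\max(n,p)/2)}\le n^Ce^{n/2}(e/c)^{p/2}.$$

*Step 3: integrating over $v$.* The factor $e^{n\theta A_{aa}/2}$ changes $x$ to $x'=x-\theta$ in the exponent. Let $s$ run through a grid of mesh $1/n$ in $[\tau,1/\tau]$, and let $t(s)$ minimize $\Phi_{x'}(\cdot,s)$. The matrix $W_s=x'A+t(s)I+s\Sigma$ is positive definite. Since $-\log y=\max_s(1+\log s-sy)$,

$$e^{-nx'v^\top Av/2}(v^\top\Sigma v)^{-(n-1)/2}\le C\sum_s\exp\Big(\frac n2\big(1+\log s+t(s)-v^\top W_sv\big)\Big).$$

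We have $e^{-ny/2}\le(c/e)^{p/2}y^{-p/2}$ for $y>0$. The spherical mean of $(v^\top W_sv)^{-p/2}$ is $(\det W_s)^{-1/2}$. The spherical mean of the last display is therefore at most

$$Cn\,(c/e)^{p/2}(\det\Sigma)^{1/2}\exp\Big(\frac n2\big(1+\Phi^*(x')\big)\Big).$$

When the factors are multiplied, the determinants and the powers of $c/e$ cancel. Identity (B.3) holds with error $O(n^{-1/2}\log n)$ within distance $n^{-1/2}$ of the support. Thus the expectation in the lemma is at most

$$e^{Cn^{1/2}\log n}\sup_x\exp\Big(\frac n2\big(\Phi^*(x-\theta)-\Phi^*(x)-\theta d(x)\big)\Big),$$

where the supremum runs over those $x$. Now apply (B.2). ∎

### B.2. Compression to a spectral window

**Lemma B.2.** *Let $x\in\operatorname{supp}\nu$, $n^{-1/10}\le\rho\le\tau/4$, $W=[x-\rho,x+\rho]$ and $\kappa=\nu(W)$. Outside a negligible event, the matrix*

$$B_W=\big(A_{ab}-d(x)\delta_{ab}\big)_{\lambda_a,\lambda_b\in W}$$

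*has operator norm at most $C\sqrt\kappa$.*

*Proof.* By (A3), $\kappa\ge c_1\rho^{3/2}$. Condition on $\lambda\in\Omega$. The dimension of $B_W$ is at most $Cn\kappa$. Fix an index $a$ in the window.

For a unit vector $v$, let $O$ be the reflection with $Oe_a=v$, and apply it to the eigenvectors of the window. This preserves the uniform law on frames and the norm $\|B_W\|$. It turns $(B_W)_{aa}$ into $v^\top B_Wv$. The matrix $O\operatorname{diag}(\lambda)O-\operatorname{diag}(\lambda)$, restricted to the window, is traceless, has rank at most two, and has norm at most $2\rho$. The exponent in (B.1) therefore changes by at most $2n\rho\|B_W\|$.

A union bound over a $1/4$-net of the unit sphere gives

$$\mathbb P\big(t<\|B_W\|\le2t\,\big|\,\lambda\big)\le e^{Cn\kappa+4n\rho t}\ \mathbb P\big(|A_{aa}-d(x)|>t/2\,\big|\,\lambda\big).$$

Only $t\le C$ matters. If $t$ is at least a large multiple of $\sqrt\kappa$, then $|d(x)-d(\lambda_a)|\le C\rho\le t/4$. Integrate over $\Omega$ and apply Lemma B.1 with $\theta=\pm c_1t$. The resulting bound is

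$$\exp\big(Cn\kappa+4n\rho t-c_1nt^2+n^{2/3}\big)\le e^{-n\kappa}.$$

Summing over dyadic $t$ completes the proof. ∎

### B.3. Divided differences of the overlaps

For distinct indices, let $D[a_0,\dots,a_L]$ be the divided difference of the values $D_{a_l}$ at the nodes $\lambda_{a_l}$.

**Lemma B.3.** *For every $L\ge1$,*

$$D[a_0,\dots,a_L]=(-n)^L\,\mathbb E\big[A_{a_0a_1}A_{a_1a_2}\cdots A_{a_La_0}\,\big|\,\lambda\big].$$

*Proof.* Let $\partial$ generate the rotation with $\partial u_a=u_b$ and $\partial u_b=-u_a$. Applied to the exponent in (B.1), it gives $-n(\lambda_a-\lambda_b)A_{ab}$. By invariance of the uniform law,

$$\mathbb E[\partial F\mid\lambda]=n(\lambda_a-\lambda_b)\,\mathbb E[FA_{ab}\mid\lambda].$$

For $F=A_{ab}$ we have $\partial F=A_{bb}-A_{aa}$, which proves the case $L=1$. In general, take $a=a_0$, $b=a_L$ and $F=A_{a_0a_1}\cdots A_{a_{L-1}a_L}$. Then $\partial F$ is the cyclic product on $(a_L,a_1,\dots,a_{L-1})$ minus the cyclic product on $(a_0,\dots,a_{L-1})$. This is the recursion for divided differences. ∎

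### B.4. Remaining part of the proof

Put $\delta=1/(2K+10)$ and $L=\lceil8/\delta\rceil$. Choose the integer $J$ so that $\eta=2^{-(J+L-1)}$ lies in $[n^{-\delta},2n^{-\delta})$. We show that, uniformly in $x\in\operatorname{supp}\nu$,

$$\mathbb E\Big[\mathbf 1_\Omega\max_{a:\,|\lambda_a-x|\le\eta}\big(D_a-d(\lambda_a)\big)^2\Big]\le Cn^{-2}. \tag{B.4}$$

This suffices. Cover the support by such windows with bounded overlap. On $\Omega$ they contain all eigenvalues, and a window $W$ contains at most $Cn\nu(W)$ of them. Off $\Omega$, both $D_a$ and $d$ are bounded.

*Step 1: interpolation at dyadic scales.* Suppose that $x$ lies in the left half of its interval $I_r$. Otherwise reflect the construction. Fix a smooth nonzero $\varphi\ge0$ with compact support in $(1,2)$, and fix $j_0$ with $2^{1-j_0}\le\tau/4$. For $j_0\le j\le J+L-1$, set

$$\varphi_j(y)=\varphi(2^j(y-x)),\qquad n_j=\sum_a\varphi_j(\lambda_a),\qquad W_j=[x-2^{1-j},x+2^{1-j}],\qquad \kappa_j=\nu(W_j).$$

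The $\varphi_j$ have disjoint supports, and all of them vanish on $[x-\eta,x+\eta]$. By (A3),

$$\int\varphi_j\,d\nu\asymp\kappa_j\asymp\kappa_{j+1},\qquad \kappa_j\ge c_12^{-3j/2}.$$

On $\Omega$ we have $n_j\asymp n\kappa_j$. By Lemma B.2, outside a negligible event $\|B_{W_j}\|\le b_j:=C\sqrt{\kappa_j}$ for all $j$. The gain at scale $j$ comes from the inequality

$$2^{-j}b_j/\kappa_j\le C2^{-j/4}. \tag{B.5}$$

On $\Omega$, for $j\le J$, choose indices $a_0,\dots,a_{L-1}$ independently with probabilities $\varphi_{j+l}(\lambda_{a_l})/n_{j+l}$. Let $F_j$ be the average, over this choice, of the polynomial of degree less than $L$ that interpolates the points $(\lambda_{a_l},D_{a_l})$. Put $B=A-d(x)I$. Since the indices in Lemma B.3 are distinct, $A$ may be replaced there by $B$.

*Step 2: the finest scale.* Let $|\lambda_a-x|\le\eta$ and $\chi_l(y)=(\lambda_a-y)\varphi_{J+l}(y)$. Newton's remainder formula and Lemma B.3 give

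$$D_a-F_J(\lambda_a)=\frac{(-n)^L}{n_J\cdots n_{J+L-1}}\ \mathbb E\big[u_a^\top B\chi_0(\widehat\Sigma)B\cdots\chi_{L-1}(\widehat\Sigma)Bu_a\,\big|\,\lambda\big].$$

Every factor $B$ is compressed to $W_J$. Outside a negligible event, the integrand times the prefactor is thus at most

$$C(2^{-J}b_J/\kappa_J)^L\le C\eta^{L/4}\le Cn^{-2}.$$

It is bounded by a power of $n$ on the rest of $\Omega$. Hence $\mathbf 1_\Omega\max_a|D_a-F_J(\lambda_a)|$ is $O(n^{-2})$ in $L^2$.

*Step 3: fluctuations of $F_J$.* Fix $y$ with $|y-x|\le\eta$, and write $z_l=\lambda_{a_l}$. The interpolants at $z_1,\dots,z_L$ and at $z_0,\dots,z_{L-1}$ differ at $y$ by

$$\big((y-z_0)-(y-z_L)\big)\,D[a_0,\dots,a_L]\prod_{l=1}^{L-1}(y-z_l).$$

By Lemma B.3, $F_{j+1}(y)-F_j(y)$ is therefore, on $\Omega$, a difference of two terms $\mathbb E[G\mid\lambda]$ with

$$G=(-n)^L\,\frac{\operatorname{tr}\big(B\chi_0(\widehat\Sigma)\cdots B\chi_L(\widehat\Sigma)\big)}{\prod_{l=0}^L(n_{j+l}\vee c_1n\kappa_j)}.$$

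Here one $\chi_l$ equals $\varphi_{j+l}$, and each of the others equals $(y-\cdot)\varphi_{j+l}$.

We estimate the gradient of $G$ with respect to $Z$. Differentiating one $\chi_l(\widehat\Sigma)$ costs a factor $C2^j$ relative to its supremum norm. It leaves $L-1$ of the matrices $B$ compressed to $W_j$. By (A.1), outside a negligible event, the trace has gradient at most $C2^{j-jL}b_j^{L-1}$. The trace itself is at most $Cn2^{-jL}b_j^{L+1}$, and $|\nabla n_{j+l}|\le C2^j$. With (B.5) and $L\ge17$, this gives

$$|\nabla G|\le\frac C{n\kappa_j^2}\Big(\frac{2^{-j}b_j}{\kappa_j}\Big)^{L-1}\le\frac{C2^{-j}}n .$$

The gradient is everywhere bounded by a power of $n$. The Poincaré inequality shows that $G$, and hence $\mathbb E[G\mid\lambda]$, has standard deviation at most $C2^{-j}/n$.

At the coarsest scale, Lagrange's formula gives $F_{j_0}(y)=\mathbb E[n^{-1}\operatorname{tr}(A\chi(\widehat\Sigma))\mid\lambda]$ on $\Omega$, where

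$$\chi(t)=n\sum_l\frac{\varphi_l(t)}{n_l}\prod_{l'\ne l}\frac1{n_{l'}}\sum_b\varphi_{l'}(\lambda_b)\frac{y-\lambda_b}{t-\lambda_b},\qquad j_0\le l,l'<j_0+L.$$

Truncate the denominators $n_l$ from below as before. The supports involved are a fixed distance apart. Hence $\|\chi\|_{\rm Lip}\le C$, and each $\chi(t)$ is a $C/n$-Lipschitz function of $Z$. By (A.1), the normalized trace has standard deviation at most $C/n$.

Summing over $j$, we find that $F_J(y)$ agrees on $\Omega$ with a variable of standard deviation at most $C/n$. Apply this at $L$ equally spaced points $y$ of the window and use Step 2. We obtain a *deterministic* polynomial $\bar F$ of degree less than $L$ such that

$$\mathbb E\Big[\mathbf 1_\Omega\max_{a:\,|\lambda_a-x|\le\eta}\big(D_a-\bar F(\lambda_a)\big)^2\Big]\le Cn^{-2}. \tag{B.6}$$

*Step 4: identification of $\bar F$.* Let $\Pi$ be $\bar F$ minus the Taylor polynomial of $d$ at $x$ of degree $L-1$. The Taylor error on $[x-\eta,x+\eta]$ is $O(n^{-2})$. Let $s$ be the maximum of $|\Pi|$ on this window, and let $\kappa$ be its $\nu$-measure. We may assume $s>0$.

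Choose a smooth $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $f(y)=\chi((y-x)/\eta)\Pi(y)/s$. Then $|f|\le1$ and $\|f\|_{C^K}\le C\eta^{-K}$. The choice of $\delta$ gives $n^{-1/2}\eta^{-K}\le C\kappa$. Hence (A.3) and (B.6) imply

$$\mathbb E\sum_af(\lambda_a)\Pi(\lambda_a)\le C\kappa+sn^{-1},$$

where the last term accounts for $\Omega^c$.

On the other hand, the density of $\nu$ is at least $c_1\kappa/\eta$ on $[x+\eta/4,x+\eta/2]$. By (A.2) and the equivalence of norms on polynomials of bounded degree, the left side is at least $s(c_1n\kappa-C\eta^{-K})$. Thus $s\le C/n$. Together with (B.6), this proves (B.4). ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

### C.1. A bound on the Fisher information

Choose smooth cutoffs $\chi_r$ with values in $[0,1]$, equal to one within $c_0/8$ of $I_r$ and supported within $c_0/4$ of it. Put $\chi(\lambda)=\prod_r\prod_{a\in\mathcal B_r}\chi_r(\lambda_a)$. On the support of $\chi$, the law $P_\Sigma$ has a positive density $\varrho$ with respect to $Q$. This density is smooth and symmetric within blocks, because the Vandermonde zeros cancel.

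For $x$ near $I_r$, define the smooth kernel

$$\mathcal K(x,y)=\frac1{x-y}-\mathbf 1\{y\in\mathcal U_r\}\,\frac{T_r'(x)}{T_r(x)-T_r(y)} .$$

Integrating (B.1) over the frame and changing variables gives, for $a\in\mathcal B_r$,

$$\frac{\partial\log\varrho}{\partial\lambda_a}=\sum_b\mathcal K(\lambda_a,\lambda_b)+\frac{N_r}2(T_rT_r')(\lambda_a)+\frac{|n-p|}{2\lambda_a}-\frac n2D_a+O(1).$$

The principal value of $\int(x-y)^{-1}\mathrm{sc}(dy)$ is $x/2$ on $[-2,2]$. Together with the definition of $d$, this shows that

$$n\int\mathcal K(x,y)\,\nu(dy)+\frac{N_r}2(T_rT_r')(x)+\frac{|n-p|}{2x}=\frac n2d(x)$$

on $I_r$, and hence near $I_r$ by analyticity. Subtracting,

$$\frac{\partial\log\varrho}{\partial\lambda_a}=-\frac n2\big(D_a-d(\lambda_a)\big)+\Big(\sum_b\mathcal K(\lambda_a,\lambda_b)-n\int\mathcal K(\lambda_a,y)\,\nu(dy)\Big)+O(1).$$

Apply (A.2) to cutoff versions of $\mathcal K(x,\cdot)$ and $\partial_x\mathcal K(x,\cdot)$. The one-dimensional Sobolev inequality in $x$ then bounds the second moment of the middle term by $C$. Theorem 4.1 controls the first term, so $\mathbb E[\chi^2|\nabla\log\varrho|^2]\le Cn$.

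Regard $g=\chi\sqrt\varrho$ as a function of the unfolded variables. Since $T_r'\asymp1$ and $\chi=1$ near $\Omega$, we conclude that

$$\|P_\Sigma-g^2Q\|_{TV}\to0,\qquad\int g^2\,dQ\le1,\qquad\int|\nabla g|^2\,dQ\le Cn. \tag{C.1}$$

### C.2. Reduction to finitely many traces

View $g$ as a conjugation-invariant Lipschitz function of $R$ independent GOE matrices. Expand it into Hermite components $g_j$ of degree $j$ in the matrix entries. The Frobenius gradient has the same length as the gradient in the eigenvalues, and $N_r\asymp n$. Therefore

$$\sum_jj\|g_j\|_2^2=\sum_r\frac2{N_r}\int\sum_{a\in\mathcal B_r}(\partial_ag)^2\,dQ\le C .$$

It follows that $\|g-\sum_{j\le k}g_j\|_2\le Ck^{-1/2}$. The logarithmic Sobolev inequality also gives

$$\int(g^2-M)_+\,dQ\le C/\log M. \tag{C.2}$$

Hermite projections commute with orthogonal conjugation. Hence $\sum_{j\le k}g_j$ is an invariant polynomial of degree at most $k$. It thus has the form $\pi_{n,k}(\xi^{(k)})$ for a polynomial $\pi_{n,k}$ of degree at most $k$.

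### C.3. Identification of the likelihood ratio

It suffices to prove the assertions along some subsequence of an arbitrary subsequence of populations $\Sigma_n\in\mathcal R_n(\tau)$. By compactness and Montel's theorem, we may assume that $R$ is fixed and that $c$, $\mu^\Sigma$, the endpoints and the maps $T_r$ converge. Then $\mu$ and $V$ converge. Let $\mathcal N_k$ be the normal law with the limiting parameters.

Under $P_\Sigma$, the vector $\xi^{(k)}$ converges in law to $\mathcal N_k$. Indeed, by Runge's theorem the limit of $f_{rj}$ is a uniform limit of polynomials on a complex neighborhood of the support. Inequality (A.2) controls the approximation error in the statistics, and the integrals (3.1) are continuous under this approximation. So the central limit theorem of Section A.1 applies.

Under $Q$, all moments of $\xi^{(k)}$ converge to those of $\Gamma_k$, since its entries are Gaussian polynomials of bounded degree that converge in law. As $\Gamma_k$ is nondegenerate and $\|\pi_{n,k}(\xi^{(k)})\|_2\le1$, the coefficients of $\pi_{n,k}$ are bounded. Pass to a diagonal subsequence along which $\pi_{n,k}\to\pi_k$ for every $k$. Then

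$$\limsup_n\big\|P_\Sigma-\pi_k(\xi^{(k)})^2Q\big\|_{TV}\le Ck^{-1/2}. \tag{C.3}$$

Taking images under $\xi^{(k)}$ and using lower semicontinuity of the norm, we obtain

$$\|\mathcal N_k-\pi_k^2\,\Gamma_k\|_{TV}\le Ck^{-1/2}. \tag{C.4}$$

If one $\mathcal N_k$ were degenerate, all later ones would be singular with respect to Lebesgue measure. This contradicts (C.4) for large $k$. Hence $V$ is eventually positive definite, and $\Lambda_k$ converges locally uniformly to $\Lambda_k^\circ=d\mathcal N_k/d\Gamma_k$.

Now use the pointwise inequality

$$|g^2-\Lambda_k\wedge M|\le(g^2-M)_++|g^2-\pi_k^2|+|\pi_k^2\wedge M-\Lambda_k\wedge M| .$$

The first two terms are controlled by (C.1)–(C.3). The $Q$-integral of the third converges to $\int|\pi_k^2\wedge M-\Lambda_k^\circ\wedge M|\,d\Gamma_k$, which is controlled by (C.4). This proves the bound in Theorem 4.2.

By (C.1) and (C.2), $P_\Sigma$ is contiguous with respect to $Q$. For the converse, note that $(\Lambda_k^\circ)_k$ is a martingale under the infinite product law $\Gamma_\infty$. By (C.2)–(C.4),

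$$\int(\Lambda_k^\circ-M)_+\,d\Gamma_\infty\le C/\log M+Ck^{-1/2}.$$

The left side increases with $k$, so the martingale is uniformly integrable. Its limit $\Lambda_\infty^\circ$ is the density of one Gaussian measure with respect to another. By the Feldman–Hájek dichotomy, it is almost surely positive.

If $P_\Sigma(E_n)\to0$, the bound already proved gives, for $0<t<1$,

$$\limsup_nQ(E_n)\le\Gamma_k(\Lambda_k^\circ\le t)+\frac Ct\Big(\frac1{\sqrt k}+\frac1{\log M}\Big).$$

Let $k,M\to\infty$ and then $t\to0$. This completes the proof of Theorem 4.2.

In Corollary 4.3, both sequences have the same $Q$. Along a common subsequence they have the same limit of $m$, hence the same limits of $T_r$, $\mu$ and $V$. The triangle inequality bounds $\limsup_n\|P_{\Sigma_n}-P_{\Sigma_n'}\|_{TV}$ by $C(k^{-1/2}+1/\log M)$ for all $k$ and $M$. ∎

## Appendix D. Proof of Theorem 4.4

Work on $\Omega_\varepsilon$ with $\varepsilon$ small. Gaps within a block are $O(n^{-1/2})$, and gaps between blocks exceed $\tau/2$. Thus step 1 recovers the blocks.

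By Lemma A.1, the Chebyshev truncation $q_r^\flat$ of $q_r$ at degree $\ell$ has error $O(e^{-c_1\ell})$ on a fixed complex neighborhood of $[-2,2]$. Least squares is an orthogonal projection, so rigidity gives

$$\frac1{N_r}\sum_{a\in\mathcal B_r}(\widehat q_r-q_r^\flat)(t_a)^2\le\frac1{N_r}\sum_{a\in\mathcal B_r}\big(\lambda_a-q_r^\flat(t_a)\big)^2\le Cn^{-2+2\varepsilon}.$$

A polynomial $F$ of degree $\ell$ satisfies $\sup_{[-2,2]}F^2\le C\ell^3\int F^2\,d\mathrm{sc}$, by expansion in Chebyshev polynomials of the second kind. By Markov's inequality for polynomials, the mean of $F(t_a)^2$ differs from this integral by at most $C\ell^2N_r^{-1}\sup F^2$. Hence $|\widehat q_r-q_r^\flat|\le n^{-1+2\varepsilon}$ on $[-2,2]$.

Bernstein's inequality extends this bound, up to a constant, to the ellipse $\{w+w^{-1}:1\le|w|\le1+3/\ell\}$. Cauchy's estimate then gives

$$|\widehat q_r-q_r|+|\widehat q_r'-q_r'|\le n^{-1+3\varepsilon}\qquad\text{on }\{w+w^{-1}:1\le|w|\le1+2/\ell\}.$$

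This ellipse contains $[-2-n^{-1/3},2+n^{-1/3}]$. Since $\varepsilon$ is arbitrary, part (b) follows.

The contours in step 3 stay at distance at least $c_1\ell^{-2}$ from the support and from each other. Near them, rigidity shows that $\widehat m-m$ and its first two derivatives are $O(n^{-1/2}\ell^C)$. By Lemma A.1, $|m|$ and $|m'|$ are bounded below. Also $|m(z_1)-m(z_2)|\ge c_1|z_1-z_2|$, because $\psi$ is Lipschitz on a neighborhood of fixed size of the values of $m$. All denominators in (3.1) are thus at least $\ell^{-C}$. For fixed $k$, the estimates of $\mu$ and $V$ are therefore uniformly consistent.

Section C.3 shows that $\mu$, $V$ and $V^{-1}$ are eventually bounded, and $\xi^{(k)}$ is tight under $Q$. Consequently,

$$\int\big|\widehat\Lambda_k(\xi^{(k)})\wedge M-\Lambda_k(\xi^{(k)})\wedge M\big|\,dQ\longrightarrow0$$

uniformly on $\Omega_\varepsilon$. Rejection sampling produces the normalization of $(\widehat\Lambda_k(\xi^{(k)})\wedge M)Q$. Normalizing a measure at most doubles its distance from a given probability measure. Theorem 4.2 now gives the bound in part (a).

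Finally, choose increasing integers $n(j)$ such that, for $n\ge n(j)$ and $k=M=j$, the supremum in part (a) exceeds the stated bound by at most $1/j$ for each $\tau\in\{1/2,\dots,1/j\}$. Every sequence $k_n\to\infty$ with $n(k_n)\le n$ has the required property. ∎

## References

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32** 553–605.

Bekerman, F. (2018). Transport maps for β-matrix models in the multi-cut regime. *Random Matrices Theory Appl.* **7**.

Bekerman, F., Figalli, A. and Guionnet, A. (2015). Transport maps for β-matrix models and universality. *Comm. Math. Phys.* **338** 589–619.

Bourgade, P., Lopatto, P. and Zeitouni, O. (2025). Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices. *Geom. Funct. Anal.* **35**.

Chen, G. and Lyu, X. (2026). Tracy–Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.

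Dette, H. and Rohde, A. (2024). Computationally tractable nonparametric bootstrap of high-dimensional sample covariance matrices. arXiv:2406.16849.

Ding, X., Hu, Y. and Xie, J. (2026). Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

Dörnemann, N. and Lopes, M. E. (2025). Tracy–Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* **43** 5830–5847.

El Karoui, N. and Purdom, E. (2016). The bootstrap, covariance matrices and PCA in moderate and high-dimensions. arXiv:1608.00948.

Erdős, L., Schlein, B. and Yau, H.-T. (2011). Universality of random matrices and local relaxation flow. *Invent. Math.* **185** 75–119.

Figalli, A. and Guionnet, A. (2016). Universality in several-matrix models via approximate transport maps. *Acta Math.* **217** 81–176.

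Foini, L. and Kurchan, J. (2019). Eigenstate thermalization hypothesis and out of time order correlators. *Phys. Rev. E* **99** 042139.

Guionnet, A. and Zeitouni, O. (2002). Large deviations asymptotics for spherical integrals. *J. Funct. Anal.* **188** 461–515.

James, A. T. (1960). The distribution of the latent roots of the covariance matrix. *Ann. Math. Statist.* **31** 151–158.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* **91** 151–204.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169** 257–352.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151** 233–264.

Lee, J. O. and Schnelli, K. (2016). Tracy–Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. *Ann. Appl. Probab.* **26** 3786–3839.

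Lopes, M. E., Blandino, A. and Aue, A. (2019). Bootstrapping spectral statistics in high dimensions. *Biometrika* **106** 781–801.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41** 1204–1231.

Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* **131** 261–309.

Shcherbina, M. (2014). Change of variables as a method to study general β-models: bulk universality. *J. Math. Phys.* **55** 043504.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54** 295–309.
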